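\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=.9in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\td}{\operatorname{trdeg}}

\begin{document}

\title{A $3K$ Threshold for Fast Compressive Phase Retrieval\\ of Very Sparse Signals by Exact Index Lookups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many magnitudes $y=|Ax|$ a fast decoder needs to recover a fixed $K$-sparse vector $x\in\C^n$, when $A$ is drawn from a distribution of our choice. The PhaseCode algorithm of Pedarsani, Lee and Ramchandran takes $\OO(K)$ steps, and uses about $4K$ measurements for almost complete recovery or $6K$ for exact recovery. We study all decoders built from the same kinds of steps: real arithmetic, roots, comparisons, and exact lookups in tables of $n$ keys. Rounding is not a unit-cost step.

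For these decoders, and for $K\to\infty$ with $K=n^{o(1)}$, the threshold for linear time is $3K$. Exact recovery in $\OO(K)$ steps is possible from $(3+\epsilon)K$ non-adaptive measurements. With $\alpha K$ measurements, $2<\alpha<3$, the optimal number of steps is $(3-\alpha+o(1))K\log_2 n$. For fixed $K$, the least number of measurements that allows a time bound independent of $n$ is exactly $3K-1$.

We then allow larger tables. A two-layer design, in which phase retrieval is followed by a linear sparse decoder, still needs $3K-1$ measurements if its time is independent of $n$. A joint design with tables of $n^2$ keys achieves linear time with $2.99K$ measurements for large $K$. In this model, separating the two layers is therefore strictly suboptimal.
\end{abstract}

\section{Introduction}

In compressive phase retrieval one designs $A\in\C^{m\times n}$, observes the entrywise magnitudes $y=|Ax|$ of a vector $x$ with $K$ non-zero components, and recovers $x$ up to a global phase. When $n$ is much larger than $K$, it is attractive to have a decoder whose running time does not depend on $n$.

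Several such decoders are known. The SUPER algorithm \cite{Cai} uses $\OO(K)$ measurements and $\OO(K\log K)$ time, as does a later algorithm of Li and Nakos \cite{LN}. Nakos \cite{Nakos} recovers every signal from $4K-1$ measurements in time polynomial in $K$. The best constants that we know of for linear time are those of Pedarsani, Lee and Ramchandran \cite{PLR}; see also \cite{PYLR}. Their irregular PhaseCode recovers all but a small fraction of the components from $4K(1+\epsilon)$ measurements, given an adaptive stage or some information on the support. Their two-layer variant recovers all components from $6K(1+\epsilon)$ measurements.

The benchmark used in \cite{PLR} is the limit $4K-o(K)$ of \cite{AT,HMW}. That limit concerns one matrix that serves all signals. PhaseCode serves each signal with high probability, and for this guarantee the dimension count gives only $2K-1$. (See \cite{Xu} for the related almost-everywhere problem without sparsity.) It is thus natural to ask where between $2K$ and $4K$ the limit for decoders like PhaseCode lies. Computational obstacles near the minimal number of measurements are known in the form of NP-hardness results for non-sparse problems \cite{FMNW,PS}. We do not know of an earlier unconditional tradeoff between measurements and time that holds for every design of $A$.

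\subsection{Main Contribution}

PhaseCode finds a location by computing a real number that is exactly equal to one of the $n$ values $\cos(\omega\ell)$. This yields $\log n$ bits in one step. Our starting point is that an informative exact match is an algebraic coincidence, which uses up one dimension of the data. The values of the signal occupy $2K-1$ dimensions, so $m-2K+1$ are left for locations. The other locations have to be found about one bit per step.

In the decoder model of Section~\ref{sec:def} we prove the following.
\begin{itemize}
\item A decoder with time $T$ and tables of $N$ keys succeeds with probability at most $2^TN^{m-2K+1}/\binom nK$, whatever the matrix (Theorem~\ref{thm:lower}).
\item Three measurements per bin can replace the four of PhaseCode. This gives exact recovery from $(3+\epsilon)K$ measurements in linear time, with no initialization stage (Theorem~\ref{thm:three}).
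\item For $N=n$ and $K=n^{o(1)}\to\infty$, the lower bound on time is sharp between $2K$ and $3K$ measurements, including its leading constant (Corollary~\ref{cor:sharp}). For fixed $K$ and $N=n$, the threshold for time independent of $n$ is $3K-1$ (Proposition~\ref{prop:exact}).
\item For two-layer designs, $3K-1$ measurements remain necessary for time independent of $n$, with tables of any size (Corollary~\ref{cor:two}). For general designs, $N=n^2$ allows $2.99K$ when $K$ is large (Theorem~\ref{thm:pairs}).
\end{itemize}

The restrictions matter. If rounding a real number to the nearest integer counts as one step, the barrier disappears, as the proof of Theorem~\ref{thm:trade} shows. Our lower bound can be read as saying how many bits of rounding are needed to go below $3K$. For $K=n^\theta$ it gives only $(3-\theta-o(1))K$ measurements. All results are for noiseless data.

The first lower bound adapts the degree method of Strassen \cite{Strassen} to computation trees \cite{BenOr} with lookups. The second passes from finite grids to algebraic independence, in the spirit of \cite{Hru}. The ingredients of the constructions are credited where they are used.

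\section{Problem definition}\label{sec:def}

A signal is a vector $x\in\C^n$ with exactly $K$ non-zero, or \emph{active}, components. We write $[n]=\{1,\dots,n\}$, and logarithms are to base $2$.

A \emph{decoder} is a finite rooted tree. It starts with $y_1,\dots,y_m$ in its registers. Each inner node performs one of the following steps, whose operands are registers or real constants attached to the node.
\begin{itemize}
\item \emph{Arithmetic:} store a sum, difference, product or quotient in a new register.
\item \emph{Root:} store the $j$-th smallest real root of a non-zero polynomial of degree at most $d$, whose coefficients are operands. This counts as $d$ steps.
\item \emph{Comparison:} branch on whether one operand is at least another.
\item \emph{Lookup:} the node has a table of at most $N$ real keys, one child for each key, and one further child. If a given register equals a key (a \emph{hit}), go to the child of that key. Otherwise (a \emph{miss}), go to the further child.
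\end{itemize}
A leaf names a support and the registers that hold the real and imaginary parts of the output. An undefined operation is a failure. The \emph{time} $T$ is the largest number of steps on a path.

The tree may depend on $A$ in any way. Hence the lower bounds charge nothing for preprocessing, for reading $A$, or for computing with indices already found. The PhaseCode decoder fits the model with $N=n$. Its step $\ell=\cos^{-1}(v)/\omega$ is a lookup in the table $\{\cos(\omega\ell)\}$, and its phases can be stored as unit complex numbers. Rounding to one of $2^r$ values costs $r$ comparisons.

A \emph{scheme} is a random pair of a matrix and a decoder. It has \emph{success probability} $p$ if, for every signal $x$, the output equals $x$ up to a global phase with probability at least $p$. A \emph{linear scheme} is defined in the same way, except that the decoder receives the real and imaginary parts of $Cx$, for a matrix $C\in\C^{m_1\times n}$, and must output $x$ itself.

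Following \cite{PLR}, a \emph{two-layer scheme} has $A=BC$. Its outer layer is a linear scheme with matrix $C$. Its inner layer is a decoder that recovers $z$ up to phase from $|Bz|$, for all $z$ in a subset of $\C^{m_1}$ of positive measure.

\section{A lower bound based on dimension and degree}

For a fixed matrix and decoder, call a support $S$ \emph{good} if the correctly decoded vectors in $\C^S$ have positive measure. Give a scheme a uniformly random support with Gaussian values. By averaging, if its success probability is $p$, then some fixed matrix and decoder have at least $p\binom nK$ good supports.

We use B\'ezout's inequality in the following form \cite{Heintz}. Let $W\subset\C^t$ be an irreducible variety, and let $f$ be a polynomial that does not vanish identically on $W$. Then the irreducible components of $W\cap\{f=0\}$ have dimension $\dim W-1$, and their degrees sum to at most $\deg f\cdot\deg W$.

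\begin{theorem}\label{thm:lower}
A scheme with $m$ measurements, time $T$ and tables of at most $N\ge1$ keys has success probability at most
\[
2^{T}N^{\,m-2K+1}\Big/\binom nK .
\]
\end{theorem}

\begin{proof}
Fix the matrix and the decoder. To each node with $t$ registers we attach a finite family of irreducible varieties in $\C^t$. Their union will contain the register vector of every run that reaches the node. The \emph{weight} of the node is
\[
\sum_W \deg(W)\,N^{\dim W}.
\]
The root receives $\C^m$ and has weight $N^m$. We pass each variety $W$ to the children so that a node counting as $d$ steps multiplies the total weight by at most $2^d$.

At an arithmetic or root node, the new register satisfies an equation $f=0$ with the old ones. The degree of $f$ is at most $2$ for arithmetic, and at most $d+1\le2^d$ for a root. If $f$ vanishes on $W\times\C$, the operation is undefined throughout $W$, and we discard $W$. Otherwise we pass on the components of $(W\times\C)\cap\{f=0\}$. They have dimension $\dim W$ and total degree at most $\deg f\cdot\deg W$.

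At a comparison we pass $W$ to both children.

At a lookup of a register $v$ there are two cases. If $v$ is constant on $W$, we pass $W$ to the only possible child. Otherwise we pass $W$ to the child for a miss, and the components of $W\cap\{v=c\}$ to the child of the key $c$. The hits together receive weight at most $N\cdot\deg(W)N^{\dim W-1}$. So the weight at most doubles.

It follows that the leaves have total weight at most $2^TN^m$.

Let $S$ be good. Some leaf that names $S$, and some variety $W$ at that leaf, account for a set of correctly decoded vectors of positive measure. This set lies in the image of $(W\cap\R^t)\times\{|\zeta|=1\}$ under the map that multiplies the output by $\zeta$. The image is semialgebraic of real dimension at most $\dim W+1$. Hence $\dim W\ge2K-1$, and the leaf has weight at least $N^{2K-1}$. Different supports have different leaves, so at most $2^TN^{m-2K+1}$ supports are good.
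\end{proof}

Since $\binom nK\ge(n/K)^K$, we obtain the following.

\begin{corollary}\label{cor:lower}
If $N=n$ and the success probability is $p$, then
\[
T\ge(3K-1-m)\log n-K\log K-\log(1/p).
\]
In particular, fix $p>0$. If $K\to\infty$, $K\le n^\theta$ and $T=\OO(K)$, then $m\ge(3-\theta-o(1))K$. If $K$ and $T$ are fixed and $n\to\infty$, then $m\ge3K-1$.
\end{corollary}

The last statement survives the addition of transcendental functions. For example, $\exp$, $\log$, $\cos^{-1}$, and $\sin$ and $\cos$ on a bounded interval are all definable in one o-minimal structure \cite{DM}.

\begin{proposition}
Add to the model finitely many operations that are definable in an o-minimal expansion of the real field. Then Theorem~\ref{thm:lower} holds with $2^T$ replaced by a constant depending only on $T$, $m$ and the operations.
\end{proposition}

\begin{proof}
Attach to a node the set $X\subset\R^m$ of inputs that satisfy all conditions on its path other than the misses. These sets, and the registers as functions on them, belong to finitely many definable families. By the fiber dimension formula, a definable function on $X$ has finitely many level sets of dimension $\dim X$. By uniform finiteness, their number is bounded by a constant $c$ over our families; see \cite{vdD} for both facts. Give the node weight $N^{\dim X}$, or $0$ if $X$ is empty. Each step multiplies the total weight by at most $c+2$. As before, each good support needs its own leaf with $\dim X\ge2K-1$.
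\end{proof}

\section{PhaseCode with three measurements per bin}

\subsection{A strong reference}

Interference with a strong reference is the principle of holography. It is used for phase retrieval in \cite{HES}, and \cite{LN} takes a random linear form of the signal as the reference. We combine the two ideas.

\begin{lemma}\label{lem:ref}
If $|v|<|z_0|/\sqrt2$, then $v'=v\bar z_0/|z_0|$ can be computed in $\OO(1)$ steps from $|z_0|$, $|z_0+v|$ and $|z_0+\bi v|$.
\end{lemma}

\begin{proof}
Let $r=|z_0|$. The data give the distances from $v'$ to $-r$ and to $\bi r$. They determine $v'$ up to reflection in the line through these two points. That line has distance $r/\sqrt2$ from the origin, so $v'$ is the solution on the side of the origin.
\end{proof}

Take $z_0=K\sum_\ell h_\ell x_\ell$, with independent standard complex Gaussians $h_\ell$, and measure $|z_0|$. With probability at least $1-2/K$ we have $|z_0|^2>2K\|x\|^2$. On this event Lemma~\ref{lem:ref} applies to every linear form $v$ of $x$ whose coefficients have modulus at most $1$, since $|v|^2\le K\|x\|^2$. Any linear form can be scaled to have such coefficients. Thus \emph{two measurements give the value of any linear form at the rotated signal} $x'=x\bar z_0/|z_0|$.

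\subsection{The bins}

Assign each index to several bins. The assignment is \emph{peelable} if all active indices can be removed by repeatedly removing one that is alone in some bin. We use the following result of Walzer \cite[Theorem~1.1 and Section~1.4]{Walzer}. For every $\epsilon>0$ there are a constant $d$ and distributions on $d$-element sets of $\lfloor(1+\epsilon)K\rfloor$ bins such that $K$ independent samples are peelable with probability $1-o(1)$. Here and below, $o(1)$ in a success probability refers to $K\to\infty$ and is uniform in $n$.

\begin{theorem}\label{thm:three}
For every fixed $\epsilon>0$ and all large $K$, there is a scheme with $m\le(3+\epsilon)K$, $N=n$, $T=\OO(K)$ and success probability $1-o(1)$. The only roots it takes are square roots.
\end{theorem}

\begin{proof}
Assign the indices to bins independently, using the result above with $\epsilon/4$. Let $g_\ell$ be independent uniform points on the unit circle. For each bin put
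\begin{equation}\label{eq:bin}
u=\sum_{\ell\in\text{bin}}g_\ell x_\ell,\qquad v=\sum_{\ell\in\text{bin}}\frac\ell n\,g_\ell x_\ell,
\end{equation}
and measure $|z_0+u|$, $|z_0+\bi u|$ and $|z_0+v|$. The decoder works with $x'$ and $|z_0|$ in place of $x$ and $z_0$, which changes no magnitude. The first two measurements give $u$.

Let $J$ be the set of active indices of the bin that have not yet been recovered. By subtraction the decoder knows $w=\sum_{\ell\in J}g_\ell x_\ell$. It also knows the contribution $v_0$ of the recovered components to $v$. If $w\ne0$, it solves the quadratic equation
\[
|z_0+v_0+tw/n|^2=|z_0+v|^2
\]
for real $t$ and looks up the roots in $[n]$. If $J=\{\ell\}$, then $\ell$ is a root and $x_\ell=w/g_\ell$.

Any other hit $\ell_0$ would give $|z_0+v-\Delta|=|z_0+v|$, where
\[
\Delta=\frac1n\sum_{\ell\in J}(\ell-\ell_0)g_\ell x_\ell,\qquad J\not\subset\{\ell_0\}.
\]
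Almost surely $\Delta\ne0$. The equation then confines $z_0$ to a line, which has probability zero because $z_0$ is independent of $v$ and $\Delta$. There are finitely many choices of bin, $J$ and $\ell_0$, so almost surely no false hit occurs.

The decoder therefore carries out the peeling. It tests each bin once at the start, and again whenever a component is subtracted from it. This takes $\OO(dK)$ steps.
\end{proof}

\section{Trading measurements for time}\label{sec:trade}

We now show that Corollary~\ref{cor:lower} is sharp below $3K$. We split the signal into small groups by hashing, as in \cite{LN}. Within a group we find the values first and the locations afterwards. The constants in this construction are very large, and we make no attempt to reduce them.

\subsection{Groups and types}

Fix a small $\eta>0$. Let $b$ be a multiple of $4$ that is large in terms of $\eta$, let $b'=\lceil(1+\eta)b\rceil$, and let $Q\ge b'^2/\eta$ be a multiple of $b$. The constants in $\OO(1)$ and $\OO(K)$ may depend on these parameters. Those in $\OO(\eta)$ are absolute. We condition on a reference that is strong enough, so that $x'$ is a fixed signal and each linear form costs two measurements.

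Each index $\ell$ independently receives one of $\lceil K/b\rceil$ \emph{groups}, a \emph{type} $\tau(\ell)\in[Q]$ and a unit complex number $g_\ell$, all uniformly. A \emph{gadget} for a group consists of measurements of that group and a procedure. The procedure lists $\OO(1)$ candidates for the restriction of $x'$ to the group, each with at most $b'$ non-zero entries. Different groups use independent random parameters. A gadget is \emph{reliable} if, for every fixed set of $s$ active components with $|s-b|\le\eta b$, the list contains the right candidate with probability at least $1-3\eta$.

\begin{lemma}\label{lem:group}
If every group has a reliable gadget, then $\OO(\eta)K$ further measurements and $\OO(K)$ further steps recover $x'$ with probability $1-o(1)$. These measurements come from linear forms, and these steps use tables of $n$ keys.
\end{lemma}

\begin{proof}
Measure one more linear form of each group, with independent Gaussian coefficients. Accept a candidate only if it reproduces this form. Almost surely no wrong candidate is accepted.

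Let $Z$ count the active components whose group has the right candidate on its list. By Chebyshev's inequality, the group of a given active component has $|s-b|\le\eta b$ with probability at least $1-\eta$. Hence $\mathbb{E}Z\ge(1-4\eta)K$. Changing the random data of one active index, or the parameters of one gadget, changes $Z$ by at most $2b'$. By the bounded differences inequality, $Z\ge(1-5\eta)K$ with probability $1-o(1)$.

At most $K'=\lceil5\eta K\rceil$ components remain. Use an independent assignment to $2K'$ bins from \cite{Walzer}, with fresh phases, and measure both linear forms in \eqref{eq:bin}. Subtract the accepted candidates, and peel by looking up $nv/u$ in $[n]$ for each bin with residual $u\neq0$. A false hit would again require $\Delta=0$.
\end{proof}

All our gadgets begin in the same way. Let $c_\tau$ be the sum of $g_\ell x'_\ell$ over the indices of type $\tau$ in the group. Measure the $b'+1$ linear forms $Gc$, where $G$ is a standard complex Gaussian matrix.

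Suppose that $s\le b'$ and that the active indices have distinct types. The types are distinct with probability at least $1-\eta$. Almost surely, $Gc$ lies in the span of $b'$ columns of $G$ only if these include the support of $c$, since an omitted column contributes an independent Gaussian vector. Trying all sets of $b'$ columns therefore finds $c$ in $\OO(1)$ steps. It remains to find the index $\ell_\tau$ behind each active type $\tau$.

\subsection{Two ways to find the locations}

\paragraph{The linear gadget.}
Choose distinct real \emph{tags} $t(\ell)\in(0,1]$. With a standard complex Gaussian matrix $\Gamma$, measure the $q$ linear forms
\begin{equation}\label{eq:loc}
\sum_{\ell\in\text{group}}\Gamma_{j,\tau(\ell)}\,t(\ell)\,g_\ell x'_\ell=\sum_{\tau\text{ active}}\Gamma_{j\tau}\,c_\tau\,t(\ell_\tau),\qquad 1\le j\le q.
\end{equation}
Given $c$, these are $2q$ real linear equations for the $s$ real tags. Their coefficients are independent non-degenerate Gaussians. For $q=\lceil b'/2\rceil$ the solution is almost surely unique, and one lookup per tag gives the indices. The gadget is reliable, takes $\OO(1)$ steps, and uses at most $3b'+3$ measurements. The same count of $3/2$ complex samples per component is familiar in array processing \cite{PK}.

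\paragraph{The digit gadget.}
Here we use widely spread random weights, as in \cite{LZ}. Let $W_\tau=(4n)^{-U_\tau}$, with $U_\tau$ independent and uniform on $[0,Q]$. Measure the single linear form
\[
\sigma=\sum_{\ell\in\text{group}}W_{\tau(\ell)}\,\ell\,g_\ell x'_\ell=\sum_{\tau\text{ active}}W_\tau c_\tau\ell_\tau .
\]
Two given numbers $|W_\tau c_\tau|$ are within a factor $4n$ of each other with probability at most $2/Q$. So with probability at least $1-\eta$ no two are. If $\tau$ gives the largest one, then
\[
\Bigl|\frac{\sigma}{W_\tau c_\tau}-\ell_\tau\Bigr|\le n\sum_{i\ge1}(4n)^{-i}\le\frac13 .
\]
A binary search on the real part finds $\ell_\tau$ with $\lceil\log n\rceil$ comparisons. We subtract this term and repeat. The gadget is reliable, takes $b'\log n+\OO(1)$ steps, and uses $2b'+4$ measurements.

\begin{theorem}\label{thm:trade}
Fix $\beta\in[0,1]$ and $\epsilon>0$. For all large $K$ there is a two-layer scheme with $N=n$, success probability $1-o(1)$, and
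\[
m\le(3-\beta+\epsilon)K,\qquad T\le(1+\epsilon)\beta K\log n+\OO(K).
\]
\end{theorem}

\begin{proof}
Use the digit gadget in $\lfloor\beta K/b\rfloor$ groups and the linear gadget in the others. Apply Lemma~\ref{lem:group} with $\eta$ small. The reference and the linear forms make up the outer layer, and Lemma~\ref{lem:ref} is the inner layer.
\end{proof}

\begin{corollary}\label{cor:sharp}
Fix $2<\alpha<3$, and let $K\to\infty$ with $\log K=o(\log n)$. Among schemes with $m\le\alpha K$, $N=n$ and success probability $1/2$, the least time is $(3-\alpha+o(1))K\log n$.
\end{corollary}

\begin{proof}
The lower bound is Corollary~\ref{cor:lower}. For the upper bound, take $\beta=3-\alpha+\epsilon$ in Theorem~\ref{thm:trade}, with $\epsilon$ arbitrarily small.
\end{proof}

\subsection{The exact threshold for fixed sparsity}

\begin{proposition}\label{prop:exact}
For every $K\ge1$ and $0<\delta<1$ there is a scheme with $m=3K-1$, $N=n$, success probability $1-\delta$, and time bounded in terms of $K$ and $\delta$. No smaller $m$ has this property.
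\end{proposition}

\begin{proof}
Necessity is in Corollary~\ref{cor:lower}. For sufficiency use a single group with $Q=\lceil K^2/\delta\rceil$ types. The active types are distinct with probability at least $1-\delta/2$. Let $G$ have only $K$ rows, and take $z_0=\rho(Gc)_1$ as the reference. Spend two measurements on each other entry of $Gc$. Spend $K$ measurements on $\lceil K/2\rceil$ forms \eqref{eq:loc}; if $K$ is odd, the last form $v$ gets only $|z_0+v|$. The total is $1+2(K-1)+K$.

Before the rotation, each of these forms is Gaussian with variance at most $\|c\|^2$, while $z_0$ has variance $\rho^2\|c\|^2$. For $\rho$ large in terms of $K$ and $\delta$, Lemma~\ref{lem:ref} applies to all of them with probability at least $1-\delta/2$. The rotation does not depend on $\Gamma$.

For each set of $K$ types, solve for $c$ and then for the tags. For the true set, almost surely, there is one solution if $K$ is even. If $K$ is odd, the linear equations leave a line on which the last form is not constant, and its measurement leaves at most two points. Discard any set for which the equations degenerate. Accept a solution if all its tags are hits.

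The possible outputs form a finite list that does not depend on $\Gamma$. Let $w\in\C^Q$ be the true vector $(c_\tau t(\ell_\tau))_\tau$, with zeros at inactive types, and let $\hat w$ be this vector for a wrong output. Then $\hat w\ne w$, because either a true type is missing or a tag differs. Acceptance requires $\bigl||z_0|+\Gamma_1w\bigr|=\bigl||z_0|+\Gamma_1\hat w\bigr|$, where $\Gamma_1$ is the first row of $\Gamma$. After squaring, this is a real polynomial equation in $\Gamma_1$ with non-zero linear part. It has probability zero.
\end{proof}

\section{Do larger tables help?}

With $N=n^2$, Theorem~\ref{thm:lower} gives only about $2.5K$, because one hit might name two locations. We show that this cannot reduce the number of measurements of a two-layer scheme, and that it can for a joint design.

\subsection{Two-layer schemes}

View a column of $C$ as a real $2m_1\times2$ matrix, and a signal component as a real pair. The data of a linear scheme are then $y=\sum_{j=1}^Ka_j\xi_j$. The next lemma says that a key which depends on several columns costs one dimension for each of them. We write $\td(a/k)$ for the transcendence degree of $k(a)$ over $k$. Tuples $a_1,\dots,a_K$ are \emph{free} over $k$ if $\td(a_1,\dots,a_K/k)=\sum_j\td(a_j/k)$.

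\begin{lemma}\label{lem:drop}
Let $k$ have characteristic zero, and let the matrices $a=(a_1,\dots,a_K)$ be free over $k$. Let the coordinates of $\xi$ be algebraically independent over $k(a)$, and put $y=\sum_ja_j\xi_j$. Suppose that $v$ is algebraic over both $k(y)$ and $k(a)$. Let $I\subset[K]$ be minimal such that $v$ is algebraic over $k(a_I)$. Then
\[
\td(y/k(a_I))\le\td(y/k)-|I|.
\]
\end{lemma}

\begin{proof}
Let $L=k(a,v,\xi)$. Choose a transcendence basis of $k(a_j)$ over $k$ among the entries of each $a_j$. These bases and $\xi$ together form a transcendence basis of $L$. So a $k$-derivation of $L$ can be prescribed separately on each of these bases and on $\xi$. For $k\subset k'\subset L$, the number $\td(y/k')$ is the dimension over $L$ of $\{Dy: D\text{ is a derivation vanishing on }k'\}$.

Let $j\in I$. By minimality $v$ is transcendental over $k(a_{I\setminus\{j\}})$. By freeness it remains so over $k(a_i:i\ne j)$. Hence there is a $k$-derivation $D_j$ with $D_jv=1$ that vanishes on $\xi$ and on all $a_i$ with $i\ne j$. It suffices to show that if
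\[
D=D'+\sum_{j\in I}\lambda_jD_j,\qquad D'\text{ vanishes on }k(a_I),\qquad Dy=0,
\]
then all $\lambda_j\in L$ are zero.

Fix $j\in I$ and let $y^*=y+a_j\xi_j$. The automorphism of $L$ over $k(a,v)$ that doubles $\xi_j$ sends $y$ to $y^*$. So $v$ is algebraic over $k(y^*)$ too. Let $D^*$ be the $k$-derivation that equals $D/2$ on $a_j$ and $\xi_j$, and equals $D$ on the other $a_i$ and $\xi_i$. Then $D^*(2a_j\xi_j)=D(a_j\xi_j)$, so $D^*y^*=Dy=0$. It follows that $Dv=D^*v=0$.

On the other hand, $D-D^*$ agrees with $\lambda_jD_j/2$ on $k(a)$, and therefore on $v$. Thus $\lambda_j=0$.
\end{proof}

\begin{theorem}\label{thm:linear}
Fix $K$, $m_1$, $T$ and $p>0$. Suppose that for infinitely many $n$ there is a linear scheme with $m_1$ complex measurements, time $T$ and success probability $p$, with tables of any size. Then $2m_1\ge3K$.
\end{theorem}

\begin{proof}
\emph{Step 1: a large box of good supports.}
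For each such $n$, fix a matrix and a decoder with at least $p\binom nK$ good supports. Erd\H{o}s \cite{Erdos} showed that a $K$-uniform hypergraph of fixed positive density contains a complete $K$-partite subgraph whose parts tend to infinity with $n$. So there is a \emph{box} $X_1\times\dots\times X_K$ of good supports with disjoint, arbitrarily large sides.

Let $F\subset\R$ be the countable field generated by the real and imaginary parts of the matrix, the constants and the keys. For each $S$ in the box choose correctly decoded values $\xi(S)$ that are algebraically independent over $F$. This is possible because the dependent vectors form a null set. Let $y(S)$ be the resulting data. We have the following properties.
\begin{enumerate}
\item The columns, constants and keys lie in $F$, and $\xi(S)$ is algebraically independent over $F$.
\item Each $y(S)$ has a valid run of at most $T$ steps, whose output registers hold $\xi(S)$.
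\item Different elements of the box reach different leaves.
\end{enumerate}
These are first-order statements about a structure with sorts for numbers, indices and nodes, and predicates for $F$ and the sides. Algebraic independence takes one statement for each degree. By the compactness theorem they also hold in a structure, over some ordered field, whose sides are as large as we please. Its tables may be infinite. Passing to subsets, we take $|X_j|=\kappa_j$ for the regular cardinals
\[
\kappa_1=\aleph_1,\qquad \kappa_{j+1}=(2^{\kappa_j})^+ .
\]

\emph{Step 2: two ways to shrink a box.}
Consider boxes in which each side is either \emph{full}, of size $\kappa_j$, or \emph{fixed}, of size one. The next two operations keep full sides full.

(a) \emph{Any coloring with countably many colors is constant on a sub-box.} Each element of the largest full side $X_j$ induces a coloring of the product of the other sides. There are fewer than $\kappa_j$ such colorings, so $\kappa_j$ elements induce the same one. Keep these elements and proceed by induction.

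(b) \emph{Given a countable field $k\subset F$ that contains the fixed columns, we can enlarge it to another countable subfield and shrink the box so that the columns of every $S$ are free over $k$.} For each full side, let $d_j$ be the least integer such that, over some countable field between $k$ and $F$, there are $\kappa_j$ elements of $X_j$ whose columns have transcendence degree at most $d_j$. Keep these elements, and adjoin all these fields to $k$. Now consider a choice of one column from each earlier side. By minimality, fewer than $\kappa_j$ elements of $X_j$ have transcendence degree below $d_j$ over the field generated by $k$ and that choice. There are fewer than $\kappa_j$ choices, so we can delete all such elements. Then $\td(a_j/k(a_1,\dots,a_{j-1}))=d_j=\td(a_j/k)$ throughout the box, which is freeness.

\emph{Step 3: walking down the tree.}
We maintain a node, a box whose runs all reach that node, and a countable field $k\subset F$. The field contains the fixed columns and the constant operands on the path. If $f$ sides are fixed, we also maintain
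\begin{equation}\label{eq:inv}
\td(y(S)/k)\le2m_1-f\qquad\text{for all $S$ in the box.}
\end{equation}
This holds at the root with $f=0$, and enlarging $k$ preserves it. Every register is algebraic over $k(y(S))$.

At an arithmetic or root node we adjoin its constants. At a comparison we also use (a) to make the outcome constant. At a lookup we use (a) to arrange that all runs miss or all runs hit. If they all miss, we move on.

Suppose they all hit, with keys $v(S)\in F$. Apply (b). The key is algebraic over $k(y(S))$, and hence over $k(a,\xi(S))$, where $a$ denotes the columns of $S$. Since $\xi(S)$ is algebraically independent over $F$, the key is algebraic over $k(a)$. So Lemma~\ref{lem:drop} applies. By (a) we may assume that its set $I$ is the same for all $S$. By minimality, $I$ contains only full sides.

Fix one element in each side in $I$, and adjoin these columns to $k$. Lemma~\ref{lem:drop} shows that \eqref{eq:inv} still holds. Every $v(S)$ is now algebraic over the countable field $k$, so by (a) we may assume that it is constant. All runs then pass to the same child.

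Finally we reach a leaf. By property 3 the box is a single point, so $f=K$. By property 2, $\xi(S)$ is algebraic over $k(y(S))$, so $\td(y(S)/k)\ge2K$. Now \eqref{eq:inv} gives $2m_1\ge3K$.
\end{proof}

\begin{corollary}\label{cor:two}
Fix $K$ and $m$. Suppose that two-layer schemes with $m$ measurements exist for infinitely many $n$, and that their outer layers have bounded time and success probability bounded away from zero. Then $m\ge3K-1$, whatever the size of the tables.
\end{corollary}

\begin{proof}
The outputs of the inner layer form a semialgebraic set of dimension at most $m$. Their rotations cover a subset of $\C^{m_1}$ of positive measure, so $m\ge2m_1-1$. Some value of $m_1$ therefore occurs for infinitely many $n$, and Theorem~\ref{thm:linear} applies.
\end{proof}

\subsection{A joint design below $3K$}

Lemma~\ref{lem:drop} depends on linearity. The magnitude $|ce^{\bi\theta}+c'e^{\bi\theta'}|$ depends on $\theta$ and $\theta'$ only through their difference. If all differences between the available angles are distinct, this one real number names both of them. Distinct differences are a standard hypothesis in sparse Fourier phase retrieval \cite{RCLV}. Here they let one measurement find two locations. The gain comes from discarding the phase, which is exactly what an inner layer would restore.

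\begin{theorem}\label{thm:pairs}
For all large $K$ and all $n\ge K$, there is a scheme with $m\le2.99K$, $N=n^2$, $T=\OO(K)$ and success probability $1-o(1)$.
\end{theorem}

\begin{proof}
We construct a gadget for Lemma~\ref{lem:group}. Choose angles $\theta_\ell\in(0,\pi/2)$ whose differences $\theta_\ell-\theta_{\ell'}$, $\ell\ne\ell'$, are all distinct. Use the tags $t(\ell)=\tan(\theta_\ell/2)$, so that $e^{\bi\theta_\ell}=(1+\bi t(\ell))/(1-\bi t(\ell))$.

Partition the types into $b/4$ \emph{cells} of equal size. Measure $Gc$ as before, and $q$ forms \eqref{eq:loc}, with $q$ chosen below. For each cell also take one measurement \emph{without the reference}:
\begin{equation}\label{eq:cell}
\Bigl|\sum_{\ell\in\text{group},\ \tau(\ell)\in\text{cell}}e^{\bi\theta_\ell}g_\ell x_\ell\Bigr| .
\end{equation}
Assume that the $s$ active types are distinct. The decoder finds $c$, and so knows which cell contains each of them. Let $n_i$ count the cells with exactly $i$ active types, and let $n_+$ count those with at least three.

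\emph{Cells with two active types.}
The square of \eqref{eq:cell} is
\[
|c_\tau|^2+|c_{\tau'}|^2+2\operatorname{Re}\bigl(c_\tau\bar c_{\tau'}e^{\bi(\theta_\ell-\theta_{\ell'})}\bigr).
\]
This leaves at most two values of $e^{\bi(\theta_\ell-\theta_{\ell'})}$. Look up their imaginary parts among the $n(n-1)$ distinct keys $\sin(\theta_\ell-\theta_{\ell'})$. Continue with each of the $\OO(1)$ combinations of hits. One combination is right, and we follow that one.

\emph{The remaining types.}
There are $s-2n_2$ unknown tags. They satisfy the $2q$ real linear equations \eqref{eq:loc}. They also satisfy $n_+$ rational equations, obtained by squaring \eqref{eq:cell} for the cells with at least three active types.

At the true tags, the gradient of each rational equation is almost surely non-zero. Indeed, the derivative in the angle of one term is $-2$ times the imaginary part of that term multiplied by the conjugate of the sum of the others, and the terms have independent uniform phases. These $n_+$ gradients have disjoint supports, and $\Gamma$ is independent of them. Hence the full Jacobian almost surely has rank $s-2n_2$, provided that
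\begin{equation}\label{eq:need}
2q\ge s-2n_2-n_+=s-\frac b4+n_0+n_1-n_2 .
\end{equation}
The true tags are then an isolated real solution of a system of bounded size and degree.

Such solutions can be listed in $\OO(1)$ steps. By quantifier elimination, the values of one coordinate at the isolated solutions are described by sign conditions on boundedly many polynomials in that coordinate and the coefficients of the system. There are finitely many such values. So each is a root of one of these polynomials that does not vanish identically in the coordinate. The decoder counts the real roots by Sturm's theorem, extracts them, and looks them up among the tags. All combinations of hits go on the list of candidates.

\emph{The count.}
The $s$ active indices fall independently and uniformly into $b/4$ cells. For $|s-b|\le\eta b$ and $b$ large, the bounded differences inequality gives, with probability at least $1-\eta$,
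\[
n_i=\frac b4\Bigl(e^{-4}\frac{4^i}{i!}+\OO(\eta)\Bigr),\qquad i=0,1,2 .
\]
Then $n_0+n_1-n_2=(-\tfrac34e^{-4}+\OO(\eta))b$. So we can fix $q$ with $2q=(\tfrac34-\tfrac34e^{-4}+\OO(\eta))b$ such that \eqref{eq:need} holds on this event. The gadget is reliable and takes $\OO(1)$ steps. Its number of measurements is
\[
2(b'+1)+\frac b4+2q=\Bigl(3-\frac34e^{-4}+\OO(\eta)\Bigr)b .
\]
Since $3-\frac34e^{-4}<2.987$, Lemma~\ref{lem:group} with $\eta$ small completes the proof.
\end{proof}

For a large fixed $K$, the time of this scheme is independent of $n$, and $2.99K<3K-1$. By Corollary~\ref{cor:two}, no two-layer scheme matches it.

\section{Conclusion}

For very sparse signals and decoders that use exact lookups among $n$ keys, the constants $4$ and $6$ of \cite{PLR} can both be lowered to $3+\epsilon$ in linear time, and they cannot go below $3$. Each measurement saved below $3K$ costs $(1+o(1))\log n$ steps. With larger tables, two-layer designs whose time is independent of $n$ remain at $3$, while joint designs do strictly better.

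Two questions are left open. For $N=n^2$ and $K=n^{o(1)}$, our bounds place the constant for linear time between $2.5$ and $2.99$, and we do not know its value. For $N=n$ and $K=n^\theta$, they place it between $3-\theta$ and $3$.

\begin{thebibliography}{99}\small
\bibitem{PLR} R. Pedarsani, K. Lee and K. Ramchandran, Capacity-approaching PhaseCode for low-complexity compressive phase retrieval, arXiv:1412.5694.
\bibitem{PYLR} R. Pedarsani, D. Yin, K. Lee and K. Ramchandran, PhaseCode: Fast and efficient compressive phase retrieval based on sparse-graph codes, arXiv:1408.0034.
\bibitem{Cai} S. Cai, M. Bakshi, S. Jaggi and M. Chen, SUPER: Sparse signals with unknown phases efficiently recovered, arXiv:1401.4269.
\bibitem{LN} Y. Li and V. Nakos, Sublinear-time algorithms for compressive phase retrieval, \emph{IEEE Trans. Inf. Theory} 66, 2020.
\bibitem{Nakos} V. Nakos, Almost optimal phaseless compressed sensing with sublinear decoding time, arXiv:1701.06437.
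\bibitem{AT} M. Ak\c{c}akaya and V. Tarokh, New conditions for sparse phase retrieval, arXiv:1310.1351.
\bibitem{HMW} T. Heinosaari, L. Mazzarella and M. Wolf, Quantum tomography under prior information, \emph{Comm. Math. Phys.} 318, 2013.
\bibitem{Xu} Z. Xu, The minimum number of measurements for almost-everywhere complex phase retrieval, arXiv:2608.15003.
\bibitem{FMNW} M. Fickus, D. Mixon, A. Nelson and Y. Wang, Phase retrieval from very few measurements, arXiv:1307.7176.
\bibitem{PS} M. Przyby{\l}ek and P. Siedlecki, Information-based complexity vs computational complexity in phaseless polynomial interpolation, arXiv:2603.21008.
\bibitem{Strassen} V. Strassen, Die Berechnungskomplexit\"at von elementarsymmetrischen Funktionen und von Interpolationskoeffizienten, \emph{Numer. Math.} 20, 1973.
\bibitem{BenOr} M. Ben-Or, Lower bounds for algebraic computation trees, \emph{Proc. STOC}, 1983.
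\bibitem{Hru} E. Hrushovski, On pseudo-finite dimensions, \emph{Notre Dame J. Formal Logic} 54, 2013.
\bibitem{Heintz} J. Heintz, Definability and fast quantifier elimination in algebraically closed fields, \emph{Theoret. Comput. Sci.} 24, 1983.
\bibitem{DM} L. van den Dries and C. Miller, On the real exponential field with restricted analytic functions, \emph{Israel J. Math.} 85, 1994.
\bibitem{vdD} L. van den Dries, \emph{Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.
\bibitem{HES} K. Huang, Y. Eldar and N. Sidiropoulos, Phase retrieval from 1D Fourier measurements: Convexity, uniqueness, and algorithms, \emph{IEEE Trans. Signal Process.} 64, 2016.
\bibitem{Walzer} S. Walzer, Peeling close to the orientability threshold: Spatial coupling in hashing-based data structures, arXiv:2001.10500.
\bibitem{PK} S. Pillai and B. Kwon, Forward/backward spatial smoothing techniques for coherent signal identification, \emph{IEEE Trans. Acoust. Speech Signal Process.} 37, 1989.
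\bibitem{LZ} P. Li and C.-H. Zhang, Exact sparse recovery with L0 projections, arXiv:1302.0895.
\bibitem{Erdos} P. Erd\H{o}s, On extremal problems of graphs and generalized graphs, \emph{Israel J. Math.} 2, 1964.
\bibitem{RCLV} J. Ranieri, A. Chebira, Y. Lu and M. Vetterli, Phase retrieval for sparse signals: Uniqueness conditions, arXiv:1308.3058.
\end{thebibliography}

\end{document}
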